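\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.5in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\topic}[1]{\medskip\noindent{\em #1}}

\title{Structural Averaged Controllability of\\
Sparse Linear Ensemble Systems: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study single-input linear ensemble systems over a manifold of positive
dimension, equipped with a probability measure whose support has nonempty
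interior. Chen and Gharesifard showed that a sparsity pattern, with every state
accessible from the input, is structurally averaged controllable if and only if
its core has a directed spanning path. We give a short, self-contained proof.
One formula for the edge weights turns the entries of the averaged
controllability matrix into multiples of distinct moments of a single function,
and finitely many such moments can be prescribed at will.
\end{abstract}

\section{Introduction}

In this paper, we give a short proof of the theorem of Chen and
Gharesifard~\cite{CG} on structural averaged controllability. The setting is a
continuum of linear systems that have the same sparsity pattern and receive the
same scalar input. The theorem tells for which patterns the free entries can be
chosen so that the input steers the average state to any target. The
definitions are recalled in Subsection~\ref{ssec:formulation}.

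Structural controllability goes back to Lin~\cite{Lin} for a single linear
system, and was studied for ensembles by Chen~\cite{Chen22}. Steering all
members of an ensemble is a demanding goal. For real-analytic linear ensembles
over multidimensional parameterization spaces, it cannot be met even
approximately in $L^2$~\cite{Chen23}. Steering only the average is a weaker
goal, which Zuazua~\cite{Zuazua} characterized by the rank of a matrix
$C(A,b)$ with infinitely many columns.

The structural version of the problem was posed by Gharesifard and
Chen~\cite{GC}. For a class of patterns, they placed on the edges monomials
whose exponents telescope along walks. This led to a Hilbert matrix with some
entries replaced by zeros, whose invertibility they proved in special cases and
conjectured in general. The complete single-input theorem was then obtained
in~\cite{CG}. That proof removes edges until a walk from the input is determined
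by its length and its endpoint. It then works out the periodic behavior of the
reachable sets, assigns rational and irrational powers of a function to five
classes of edges, and uses the Stone--Weierstrass theorem to find the ranks of
certain submatrices. Recently, Neshaei Moghaddam, Chen, and
Gharesifard~\cite{NCG} settled the multi-input case, with measurable entries and
a measure that is absolutely continuous on an open part of its support. They
prescribe the averaged controllability matrix of the core, which is acyclic, by
an algorithm that subdivides the parameterization space path by path. A graph
reduction and a second construction then take care of the remaining nodes.

The proof given here borrows two ideas from these works: powers of one function
with telescoping exponents~\cite{CG,GC}, and prescribing the entries of
$C(A,b)$ along a matching of rows to columns~\cite{NCG}. What we add is a choice
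of exponents for which the weight of a walk encodes exactly its length and its
endpoint, together with a free scalar factor in $b$. The entries can then be
prescribed on the whole graph at once, cycles included, by solving one positive
definite linear system. No graph reduction, periodicity analysis, subdivision of
the parameterization space, or approximation theorem is needed. The
simplification concerns sufficiency. Our arguments for the rank condition and
for necessity are the known ones, and are included for completeness.

Section~\ref{sec:main} states the problem and the theorem.
Section~\ref{sec:proofs} contains the proof, followed by a brief account of how
it carries over to several inputs. Section~\ref{sec:conclusions} concludes.

\medskip
\noindent{\bf Notations.} The following conventions are used throughout.

\topic{Graphs.} Digraphs are finite and may have self-loops. The edge from $v$
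to $v'$ is written $vv'$. A {\em walk} of length $j\geq 0$ is a sequence of
nodes $v_0\cdots v_j$ in which every $v_{s-1}v_s$ is an edge. It is a
{\em path} if its nodes are distinct. It is a {\em cycle} if $j\geq 1$,
$v_j=v_0$, and $v_1,\ldots,v_j$ are distinct. A path is {\em spanning} if it
visits all nodes. We call $v'$ a {\em successor} of $v$ if some walk, possibly
of length $0$, goes from $v$ to $v'$.

\topic{Miscellanies.} The standard basis of $\R^n$ is $e_1,\ldots,e_n$. For a
scalar function $f$, we write $f^r$ for its $r$th power, with $f^0=1$. The rank
of a matrix with infinitely many columns is the dimension of their span.

\section{Problem Formulation and Main Result}\label{sec:main}

\subsection{Problem formulation}\label{ssec:formulation}

We work in the setting of~\cite{CG}. The parameterization space $\Sigma$ is a
manifold of positive dimension, with or without boundary. It carries a Borel
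probability measure $\mu$ such that $\supp\mu$ contains a nonempty open set.
Bounded continuous functions $A:\Sigma\to\R^{n\times n}$ and $b:\Sigma\to\R^n$
define the ensemble
\begin{equation}\label{eq:system}
\frac{\partial}{\partial t}x(t,\sigma)=A(\sigma)x(t,\sigma)+b(\sigma)u(t),
\qquad \sigma\in\Sigma .
\end{equation}
Its average state is $\bar x(t):=\int_\Sigma x(t,\sigma)\rd\mu$.

\begin{Definition}
The pair $(A,b)$ is {\bf averaged controllable} if, for every bounded continuous
$x(0,\cdot)$, every $x^*\in\R^n$, and every $T>0$, some integrable
$u:[0,T]\to\R$ yields $\bar x(T)=x^*$.
\end{Definition}

Let $C(A,b)=[c_{ij}]$ be the matrix with columns
$$
C_j:=\int_\Sigma A^{j-1}b\rd\mu,\qquad j\geq 1 .
$$
The following rank condition is due to Zuazua~\cite{Zuazua}.

\begin{Lemma}\label{lem:rank}
The pair $(A,b)$ is averaged controllable if and only if $C(A,b)$ has rank~$n$.
\end{Lemma}

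\begin{proof}
Since $A$ and $b$ are bounded, we may integrate the exponential series term by
term:
$$
h(t):=\int_\Sigma e^{At}b\rd\mu=\sum_{j\geq 1}\frac{t^{j-1}}{(j-1)!}\,C_j .
$$
By variation of constants and Fubini's theorem, $\bar x(T)$ is the sum of
$\int_0^T h(T-t)u(t)\rd t$ and a term independent of $u$. Averaged
controllability thus means that this linear function of $u$ is onto $\R^n$ for
every $T>0$. A vector $v$ is orthogonal to its range if and only if $v^\top h=0$
on $[0,T]$, as one sees by taking $u(t)=h(T-t)^\top v$. This in turn holds if
and only if $v^\top C_j=0$ for all $j$.
\end{proof}

A sparsity pattern is a digraph on state nodes $\alpha_1,\ldots,\alpha_n$ and an
input node $\beta$, with no edge entering $\beta$. Let $\G_{n,1}$ be the set of
these digraphs. For $G\in\G_{n,1}$, let $\V(G)$ be the set of bounded continuous
pairs $(A,b)$ such that $a_{ik}\equiv 0$ unless $\alpha_k\alpha_i$ is an edge,
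and $b_i\equiv 0$ unless $\beta\alpha_i$ is an edge.

\begin{Definition}
The pattern $G$ is {\bf structurally averaged controllable} if $\V(G)$ contains
an averaged controllable pair.
\end{Definition}

\subsection{Main result}

The statement involves two graph-theoretic notions.

\begin{Definition}
The pattern $G$ is {\bf accessible} if every node is a successor of $\beta$. The
{\bf core} $G^*$ is the subgraph obtained from $G$ by deleting all successors of
nodes that lie on cycles.
\end{Definition}

Since no edge enters $\beta$, this node always belongs to the core.

\begin{Theorem}[Chen and Gharesifard~\cite{CG}]\label{thm:main}
Let $(\Sigma,\mu)$ be as in Subsection~\ref{ssec:formulation}. A pattern
$G\in\G_{n,1}$ is structurally averaged controllable if and only if it is
accessible and $G^*$ has a directed spanning path.
\end{Theorem}

\begin{Remark}
The statement in~\cite[Theorem~1]{CG} assumes that $G$ is weakly connected and
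leaves accessibility implicit; the proof there uses a spanning tree rooted at
the input. Accessibility is explicit in~\cite[Lemma~2.3]{GC}
and~\cite[Theorem~3.7]{NCG}, and it cannot be omitted. Indeed, the pattern with
edges $\beta\alpha_1$, $\alpha_2\alpha_2$, $\alpha_2\alpha_1$ is weakly connected
and its core is the single node $\beta$, but the input has no effect on $x_2$.
\end{Remark}

\section{Analyses and Proofs}\label{sec:proofs}

Both directions of Theorem~\ref{thm:main} start from the expansion of a matrix
product over walks. For $(A,b)\in\V(G)$, give the edge $\alpha_k\alpha_i$ the
weight $a_{ik}$ and the edge $\beta\alpha_i$ the weight $b_i$. Let $P(\tau)$ be
the product of the weights along a walk $\tau$, and let $W_{ij}$ be the set of
walks of length $j$ from $\beta$ to $\alpha_i$. Multiplying out $A^{j-1}b$ gives
\begin{equation}\label{eq:walks}
c_{ij}=\sum_{\tau\in W_{ij}}\int_\Sigma P(\tau)\rd\mu .
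\end{equation}

\topic{Sketch of proof for sufficiency.} We first reach the $n$ state nodes by
walks of $n$ different lengths (Subsection~\ref{ssec:lengths}). We then choose
weights for which every walk in $W_{ij}$ has the same product $gf^{nj+i}$
(Subsection~\ref{ssec:construction}). The exponents $nj+i$ are all different, so
$g$ can be chosen to keep the $n$ entries given by our walks and to cancel the
other entries of their columns (Subsection~\ref{ssec:sufficiency}).

\subsection{Proof of necessity}\label{ssec:necessity}

This is the counting argument of~\cite{CG,GC}. Let $(A,b)\in\V(G)$ be averaged
controllable. By Lemma~\ref{lem:rank}, the rows of $C(A,b)$ are linearly
independent. In particular no row is zero, so $G$ is accessible
by~\eqref{eq:walks}.

Let $q$ be the number of state nodes in $G^*$. If $q=0$, then $\beta$ alone is a
spanning path of $G^*$. Otherwise, the $q$ rows indexed by these nodes, being
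independent, cannot all be supported in the first $q-1$ columns.
By~\eqref{eq:walks}, some walk of length at least $q$ goes from $\beta$ to a
node $\alpha_i$ of $G^*$. If this walk repeated a node or visited a node outside
$G^*$, then $\alpha_i$ would be a successor of a node on a cycle. It is
therefore a path in $G^*$ with at least $q+1$ nodes, that is, a spanning
path.\qed

\subsection{Walks of distinct lengths}\label{ssec:lengths}

We turn to sufficiency. The hypothesis on $G$ enters only through the next
lemma.

\begin{Lemma}\label{lem:lengths}
If $G$ is accessible and $G^*$ has a spanning path, then there are pairwise
distinct positive integers $\ell_1,\ldots,\ell_n$ such that
$W_{i\ell_i}\neq\varnothing$ for all $i$.
\end{Lemma}

\begin{proof}
The spanning path starts at $\beta$, because no edge enters $\beta$. For
$\alpha_i$ in $G^*$, let $\ell_i$ be the length of the part of this path that
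ends at $\alpha_i$. Any other $\alpha_i$ is a successor of a node $v$ on a
cycle. We can walk from $\beta$ to $v$, go around the cycle any number of times,
and continue to $\alpha_i$. Hence $W_{ij}\neq\varnothing$ for infinitely many
$j$. Take these nodes one at a time, and give each a length not used before.
\end{proof}

\subsection{Construction of the $(A,b)$ pair}\label{ssec:construction}

Take an open coordinate ball $U\subseteq\supp\mu$. Fix a continuous function
$f:\Sigma\to[0,1]$ that is not constant on $U$, for instance a bump function
supported in $U$. Since $U$ is connected, $f(U)$ is an interval of positive
length. The next lemma is the classical fact that a moment matrix is positive
definite.

\begin{Lemma}\label{lem:moments}
For every $N\geq 0$ and every $y=(y_0,\ldots,y_N)\in\R^{N+1}$, there is a
bounded continuous $g:\Sigma\to\R$ such that
$\int_\Sigma gf^r\rd\mu=y_r$ for $r=0,\ldots,N$.
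\end{Lemma}

\begin{proof}
Let $H:=\big[\int_\Sigma f^{r+s}\rd\mu\big]_{r,s=0}^N$. For $z\in\R^{N+1}$, put
$g_z:=\sum_{s=0}^N z_sf^s$. If $z\neq 0$, then $g_z$ is nonzero at some point of
$U$, because a nonzero polynomial cannot vanish on all of $f(U)$. As $g_z$ is
continuous and $U\subseteq\supp\mu$, we get
$z^\top Hz=\int_\Sigma g_z^2\rd\mu>0$. Thus $H$ is invertible. Since
$\int_\Sigma g_zf^r\rd\mu=(Hz)_r$, we may take $g:=g_z$ with $z=H^{-1}y$.
\end{proof}

Given a bounded continuous function $g$, to be chosen below, set
\begin{equation}\label{eq:pair}
a_{ik}:=f^{\,n+i-k}\ \text{ for each edge }\alpha_k\alpha_i,
\qquad
b_i:=gf^{\,n+i}\ \text{ for each edge }\beta\alpha_i,
\end{equation}
and let all other entries be zero. The exponents are positive integers, so
$(A,b)\in\V(G)$. Along any walk $\beta\alpha_{i_1}\cdots\alpha_{i_j}$ with
$i_j=i$, the exponents add up to
$$
(n+i_1)+(n+i_2-i_1)+\cdots+(n+i_j-i_{j-1})=nj+i .
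$$
Therefore~\eqref{eq:walks} becomes
\begin{equation}\label{eq:entries}
c_{ij}=|W_{ij}|\int_\Sigma gf^{\,nj+i}\rd\mu .
\end{equation}

\subsection{Proof that $(A,b)$ is averaged controllable}\label{ssec:sufficiency}

Suppose that $G$ is accessible and that $G^*$ has a spanning path. Take
$\ell_1,\ldots,\ell_n$ from Lemma~\ref{lem:lengths}, and let $L$ be the largest
of them. The integers $nj+i$, for $1\leq i\leq n$ and $1\leq j\leq L$, are
pairwise distinct. By Lemma~\ref{lem:moments}, we can thus choose $g$ such that,
for all these $i$ and $j$,
$$
\int_\Sigma gf^{\,nj+i}\rd\mu=
\begin{cases}
1 & \text{if } j=\ell_i,\\
0 & \text{otherwise.}
\end{cases}
$$
Since the $\ell_i$ are distinct, \eqref{eq:entries} gives
$$
C_{\ell_i}=|W_{i\ell_i}|\,e_i\neq 0,\qquad i=1,\ldots,n .
$$
Hence $C(A,b)$ has rank $n$, and $(A,b)$ is averaged controllable by
Lemma~\ref{lem:rank}. Theorem~\ref{thm:main} is proved.\qed

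\begin{Example}
Consider the pattern of~\cite[Proposition~2.2]{GC}, with $n=3$ and edges
$\beta\alpha_1$, $\alpha_1\alpha_1$, $\alpha_1\alpha_2$, $\alpha_1\alpha_3$.
Writing $y_r:=\int_\Sigma gf^r\rd\mu$, we obtain from~\eqref{eq:pair}
$$
A=\begin{bmatrix} f^3&0&0\\ f^4&0&0\\ f^5&0&0\end{bmatrix},\quad
b=\begin{bmatrix} gf^4\\0\\0\end{bmatrix},\quad
[C_1,C_2,C_3]=\begin{bmatrix}
y_4&y_7&y_{10}\\ 0&y_8&y_{11}\\ 0&y_9&y_{12}\end{bmatrix}.
$$
For $(\ell_1,\ell_2,\ell_3)=(1,2,3)$, the proof sets $y_4=y_8=y_{12}=1$ and the
other displayed moments to zero, so that the last matrix is the identity.
\end{Example}

\subsection{On the multi-input case}

This subsection is not needed for Theorem~\ref{thm:main}. Let $G$ now have input
nodes $\beta_1,\ldots,\beta_m$, with no edge entering any of them. Replace $b$
by an $n\times m$ matrix $B$ whose $p$th column corresponds to $\beta_p$, and
define $\V(G)$ and $G^*$ as before. Call $(j,p)$ a {\em label} of $\alpha_i$ if
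some walk of length $j$ goes from $\beta_p$ to $\alpha_i$.

\begin{Proposition}\label{prop:multi}
Let $(\Sigma,\mu)$ be as in Subsection~\ref{ssec:formulation}, and let
$L\geq 1$. The matrix
$\big[\int_\Sigma B\rd\mu,\ldots,\int_\Sigma A^{L-1}B\rd\mu\big]$ has rank $n$
for some $(A,B)\in\V(G)$ if and only if the nodes $\alpha_i$ can be given
pairwise distinct labels $(\ell_i,p_i)$ with $\ell_i\leq L$.
\end{Proposition}

\begin{proof}
Index the $p$th column of $\int_\Sigma A^{j-1}B\rd\mu$ by $(j,p)$. If the rank
is $n$, then a nonzero term in the expansion of a nonzero $n\times n$ minor
gives $n$ nonzero entries in distinct rows and columns. By~\eqref{eq:walks},
applied to each column of $B$, their column indices are the required labels.

Conversely, define $A$ and the $p$th column of $B$ by~\eqref{eq:pair}, with
$\beta_p$ and $g_p$ in place of $\beta$ and $g$. By Lemma~\ref{lem:moments},
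choose $g_p$ such that, for $1\leq i\leq n$ and $1\leq j\leq L$, the moment
$\int_\Sigma g_pf^{\,nj+i}\rd\mu$ is $1$ if $(j,p)=(\ell_i,p_i)$ and $0$
otherwise. By~\eqref{eq:entries}, column $(\ell_i,p_i)$ is a positive multiple
of $e_i$.
\end{proof}

The proof of Lemma~\ref{lem:rank} applies unchanged to $(A,B)$. Also, if every
state node is a successor of an input node, then each node outside the core has
infinitely many labels, as in Lemma~\ref{lem:lengths}. It follows that $G$ is
structurally averaged controllable if and only if every state node is a
successor of an input node and the state nodes of $G^*$ can be given distinct
labels. This is the matching condition of~\cite[Theorem~3.7]{NCG}. Here it is
obtained with continuous entries, and without absolute continuity of $\mu$.
Necessity does not use continuity, so the bounded measurable pairs
of~\cite{NCG} are covered as well.

\section{Conclusions}\label{sec:conclusions}

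We have reproved the theorem of Chen and Gharesifard that an accessible
single-input pattern is structurally averaged controllable exactly when its core
has a directed spanning path. Sufficiency rests on a greedy choice of walk
lengths, the weights~\eqref{eq:pair}, and the invertibility of one moment
matrix. The same weights yield the multi-input criterion of~\cite{NCG}. Through
Proposition~\ref{prop:multi}, they also determine the least number of block
columns with which full rank can be attained, a point raised in the conclusion
of~\cite{NCG}.

\end{document}
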